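# The method of successive linear problems: a sharp smoothed convergence radius, and global convergence for most large Gaussian matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a nonlinear eigenvalue problem of size $n$ and the *method of successive linear problems* (MSLP), run in exact arithmetic, without damping and with the smallest correction in each step. We prove that for a matrix polynomial of fixed degree with independent complex Gaussian coefficients, with probability $1-O((\log n)^2/n)$, MSLP converges to an eigenvalue from *every* starting point in the complex plane.

The underlying estimate holds for arbitrary matrices. Suppose that the scalar nonlinearities of a regular problem in split form are perturbed by complex Gaussian affine functions of size $\varepsilon$. Then, in a fixed compact region and with probability $1-O(nr^4/\varepsilon^4)$, MSLP converges with R-order at least two from every point within distance $r$ of the perturbed spectrum. The bound depends on the matrices only through $n$, and an example attains it up to a constant. The proofs extend Jarlebring's formula for the convergence factor to points away from the eigenvalues.

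*Key words:* nonlinear eigenvalue problems, Newton's method, convergence factors, global convergence, smoothed analysis

## 1 Introduction

Consider a matrix function in split form,

$$T(\lambda)=\sum_{j=0}^m f_j(\lambda)A_j,\qquad A_j\in\mathbb C^{n\times n},\tag{1}$$

where $f=(f_0,\dots,f_m)$ is analytic in a domain $U\subset\mathbb C$. The *nonlinear eigenvalue problem* asks for the points of

$$\Lambda:=\{\lambda\in U:\det T(\lambda)=0\}.$$

Polynomial, rational and delay eigenvalue problems are of this type; see the surveys [9, 16].

The *method of successive linear problems* (MSLP) of Ruhe [18] replaces $T$ by its tangent at the current point. Let

$$\Theta(z):=\{\theta\in\mathbb C:\det\big(T(z)+(\theta-z)T'(z)\big)=0\}.$$

The next iterate $\lambda_{k+1}$ is a point of $\Theta(\lambda_k)$ closest to $\lambda_k$. Ties may be broken in any way, and all computations are assumed exact. For $n=1$ this is Newton's method.

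Jarlebring [12, Theorem 1] showed that if the iterates converge to a simple eigenvalue $\lambda_*$, with right and left eigenvectors $v$ and $w$, then

$$\lim_{k\to\infty}\frac{\lambda_{k+1}-\lambda_*}{(\lambda_k-\lambda_*)^2}=\frac12\,\frac{w^HT''(\lambda_*)v}{w^HT'(\lambda_*)v}.\tag{2}$$

He suggested using this *convergence factor* to construct error indicators and to understand when the method is inefficient. The formula presupposes convergence, however, and does not say from where the method converges. That is the subject of this paper.

One might expect a large problem, with a crowded spectrum, to require accurate starting values. We show that for MSLP a crowded spectrum helps. The results are the following.

- Arbitrary matrices, with the nonlinear functions $f_j$ perturbed by complex Gaussian affine functions of size $\varepsilon$ (Sections 2 and 3):
  - In a fixed compact region, with high probability, MSLP converges from every point within a distance of order $\varepsilon n^{-1/4}$ of the spectrum. No gaps or condition numbers enter.
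  - In this neighborhood the length of the correction is a two-sided indicator of the distance to the spectrum.
  - The probability bound, and with it the exponent $1/4$, is sharp (Example 1).
- Independent complex Gaussian matrices, with fixed $f$ and large $n$ (Sections 4 and 5):
  - If $f$ and $f'$ are everywhere linearly independent, then with probability tending to one MSLP converges from every point of a given compact set. The limit is a nearest eigenvalue, up to a factor $1+o(1)$ in distance.
  - For matrix polynomials, with probability $1-O((\log n)^2/n)$, MSLP converges from every $\lambda_0\in\mathbb C$. This is the main result, Theorem 13.

The two parts are linked by a comparison of scales. The eigenvalues of a Gaussian problem have spacing about $n^{-1/2}$, which is much smaller than $n^{-1/4}$.

For non-Hermitian problems the existing theory of MSLP is, to our knowledge, local. Quadratic convergence near a simple eigenvalue is treated in [18, 21], and the method is interpreted as a quasi-Newton method in [13]. Multiple eigenvalues are studied in [12] and, for related Newton-type methods, in [20]. These results concern a problem-dependent neighborhood of one eigenvalue. Bindel and Hood [4] compare $T$ with a linearization by means of pseudospectra, so that their bounds depend on resolvent norms. The closest global result is that of Huang, Bai and Su [11], who prove convergence of MSLP for a class of nonlinear rank-one modifications of symmetric problems. For scalar polynomials there are strong negative results. No rational one-point iteration is generally convergent in degree four or more [15], and the Ehrlich–Aberth method is not generally convergent either [8].

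Our perturbation model is a form of smoothed analysis [19]. Integral geometry was used for tail bounds on condition numbers by Demmel [6], and in the smoothed setting by Bürgisser, Cucker and Lotz [5]. Lemma 5 belongs to this tradition. The mean squared condition number of Gaussian polynomial eigenvalue problems was computed by Armentano and Beltrán [1]. Regularization of eigenvalues by a dense Gaussian perturbation is studied in [3]. We also use Morrey's classical estimate [7, Lemma 7.16], and we view eigenvalues as Sobolev functions of a parameter, as in the work surveyed in [17].

Finally, there are homotopy methods with polynomial average cost for the standard eigenvalue problem [2]. They construct their own starting pair and are not considered here.

## 2 Convergence factors away from the eigenvalues

We write $D(z,\rho)$ for a closed disc. Integrals over subsets of $\mathbb C$ are taken with respect to area. The distance to the spectrum and the length of the MSLP correction are

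$$\delta(z):=\operatorname{dist}(z,\Lambda),\qquad R(z):=\operatorname{dist}(z,\Theta(z)).$$

Note that $z\in\Theta(z)$ if and only if $z\in\Lambda$.

For $x\in\mathbb C^{m+1}$ let $A(x):=\sum_jx_jA_j$. We always assume that $\det A(x)$ is not the zero polynomial. Let $Q$ be the product of its distinct irreducible factors. Then $Q$ is homogeneous of degree at most $n$, and $z+h\in\Theta(z)$ if and only if $h$ is a zero of

$$q_z(h):=Q\big(f(z)+hf'(z)\big).$$

We call $T$ *nondegenerate* if $q_z\not\equiv0$ for every $z\in U$, and all zeros of $q_z$ are simple for $z$ outside a set with no accumulation point in $U$.

Let $x,y,u\in\mathbb C^{m+1}$. With a simple zero $h$ of $Q(x+hy)$ we associate the number

$$c=\frac12\,\frac{Q'(x+hy)u}{Q'(x+hy)y},\tag{3}$$

where $Q'$ is the gradient, written as a row. Let $N(x,y,u;\rho,K)$ be the number of simple zeros with $|h|\le\rho$ and $|c|>K$. For $(x,y,u)=(f(z),f'(z),f''(z))$ we write $c(z,h)$ and $N_z(\rho,K)$.

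If $h$ is a simple eigenvalue of $T(z)+hT'(z)$, with eigenvectors $v$ and $w$, then Jacobi's formula for the derivative of a determinant gives

$$c(z,h)=\frac12\,\frac{w^HT''(z)v}{w^HT'(z)v}.$$

Thus (2) is $c(\lambda_*,0)$. Away from the eigenvalues, $c$ measures how the spectrum of the linear problem moves with the expansion point. Indeed, a simple zero of $q_z$ defines an analytic branch $\theta(z)=z+h(z)$, and implicit differentiation gives

$$\theta'(z)=-2\,h(z)\,c(z,h(z)).\tag{4}$$

The branches may collide, and $c$ is then unbounded. The next lemma shows that an integral bound on $c$ is enough.

**Lemma 1 (Moving the expansion point)** *Let $T$ be nondegenerate. Let $\rho,K>0$ satisfy $76K\rho<1$, and let $D:=D(\theta,\rho)\subset U$. Suppose*

$$\int_D\ \sum_{|h|\le2\rho,\ |c(z,h)|>K}|c(z,h)|^3\,dz\le4\rho^2K^3,\tag{5}$$

*where the sum is over simple zeros of $q_z$. If $z_0,z_1\in D$ and $\theta\in\Theta(z_0)$, then*

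$$\operatorname{dist}(\theta,\Theta(z_1))\le76K\rho^2.$$

**Proof.** Let $H(z)^3$ be the sum in (5), and let

$$\varphi(z):=\min\{\rho,\operatorname{dist}(\theta,\Theta(z))\}.$$

Since no $q_z$ vanishes identically, $\varphi$ is continuous by Hurwitz's theorem. Also $\varphi(z_0)=0$.

Exclude the finitely many $z\in D$ for which $q_z$ has a multiple zero. Near any other $z\in D$, the function $\varphi$ is the minimum of $\rho$ and the functions $|\theta_i(\cdot)-\theta|$, where the $\theta_i$ are the branches with $\theta_i(z)\in D$. These branches have $|h|\le2\rho$. By (4), $\varphi$ is locally Lipschitz there, and its directional derivatives at $z$ are bounded by

$$G(z):=4\rho\,(K+H(z)).$$

Let $i\in\{0,1\}$. For almost every $z'\in D$ the segment from $z_i$ to $z'$ contains no excluded point, except possibly $z_i$. By continuity, $|\varphi(z')-\varphi(z_i)|$ is at most the integral of $G$ along this segment. We average over $z'$ in polar coordinates about $z_i$, as in Morrey's estimate. With $\bar\varphi$ the mean of $\varphi$ over $D$, this gives

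$$|\varphi(z_i)-\bar\varphi|\le\frac2\pi\int_D\frac{G(z)}{|z-z_i|}\,dz.$$

The integrals of $|z-z_i|^{-1}$ and $|z-z_i|^{-3/2}$ over $D$ are largest when $z_i$ is the center. They are therefore at most $2\pi\rho$ and $4\pi\rho^{1/2}$. Hölder's inequality and (5) yield

$$\int_D\frac{H(z)}{|z-z_i|}\,dz\le(4\rho^2K^3)^{1/3}(4\pi\rho^{1/2})^{2/3}=4\pi^{2/3}K\rho.$$

Adding the estimates for $i=0,1$, we obtain

$$\varphi(z_1)\le(32+64\pi^{-1/3})K\rho^2\le76K\rho^2<\rho.$$

In particular $\varphi(z_1)=\operatorname{dist}(\theta,\Theta(z_1))$. □

We will use the lemma on all scales $\rho\le r$, with $K$ growing slowly as $\rho$ decreases. Let $\omega(x):=x\log(e/x)$ for $0<x\le1$, and $\omega(0):=0$. This function is increasing, $\omega(x)\ge x$, and

$$\omega(\tfrac1{20})<\tfrac15,\qquad\omega(\tfrac1{16})<\tfrac14,\qquad\omega(\eta x)\le2\eta\,\omega(x)\quad\text{for }x\le\eta\le1.\tag{6}$$

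**Definition 2 (Stability)** *Let $\Omega\subset U$ be open and $r>0$. We call $T$ $r$-stable on $\Omega$ if*

$$\operatorname{dist}(\theta,\Theta(z_1))\le\omega(\rho/r)\,\rho\tag{7}$$

*whenever $0\le\rho\le r$, $D(\theta,r)\subset\Omega$, $z_0,z_1\in D(\theta,\rho)$ and $\theta\in\Theta(z_0)$.*

**Theorem 3 (MSLP, stable problems)** *Let $T$ be $r$-stable on $\Omega$. Suppose*

$$D(\lambda_0,2r)\subset\Omega\qquad\text{and}\qquad\min\{\delta(\lambda_0),R(\lambda_0)\}\le r/20.\tag{8}$$

*Then $R(\lambda_0)\le r/16$ and $\gamma:=2\omega(R(\lambda_0)/r)<1/2$. MSLP started in $\lambda_0$ is well defined and converges to an eigenvalue $\lambda_*$, with*

$$|\lambda_k-\lambda_*|\le2^{1-k}\gamma^{2^k-1}R(\lambda_0),\qquad k\ge0,\tag{9}$$

*and*

$$(1-\gamma)R(\lambda_0)\le\delta(\lambda_0)\le|\lambda_0-\lambda_*|\le(1+\gamma)R(\lambda_0).\tag{10}$$

**Proof.** If $\delta(\lambda_0)\le r$, apply (7) with $z_0=\theta$ a nearest eigenvalue and $z_1=\lambda_0$. This gives

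$$R(\lambda_0)\le\big(1+\omega(\delta(\lambda_0)/r)\big)\,\delta(\lambda_0).\tag{11}$$

By (6), either alternative in (8) thus implies $R(\lambda_0)\le r/16$ and $\gamma<1/2$.

Let $R_k:=R(\lambda_k)=|\lambda_{k+1}-\lambda_k|$ and $\omega_k:=\omega(R_k/r)$. Apply (7) with $z_0=\lambda_k$ and $z_1=\theta=\lambda_{k+1}$, and then use (6). We find

$$R_{k+1}\le\omega_kR_k,\qquad\omega_{k+1}\le2\omega_k^2.$$

By induction, $2\omega_k\le\gamma^{2^k}$ and $R_k\le2^{-k}\gamma^{2^k-1}R_0$. The iterates stay in $D(\lambda_0,2R_0)$, so (7) applies in every step. Summation shows that they have a limit $\lambda_*$ satisfying (9). Letting $k\to\infty$ in

$$\det\big(T(\lambda_k)+(\lambda_{k+1}-\lambda_k)T'(\lambda_k)\big)=0$$

shows that $\lambda_*\in\Lambda$.

The last inequality in (10) follows from (9) with $k=1$. The first is trivial if $\delta(\lambda_0)\ge R_0$, and follows from (11) otherwise. □

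**Remark 4 (No gap condition)** *The disc $D(\lambda_0,r)$ may contain any number of eigenvalues. The proof does not follow a particular one. It only uses that some eigenvalue of the next linear problem is close to $\lambda_{k+1}$, and that MSLP takes the closest.*

## 3 Convergence of MSLP for arbitrary matrices

The factor (3) is large when the line $x+hy$ is nearly tangent to the hypersurface $Q=0$. We first bound how often this happens. The bound depends on $Q$ only through its degree.

**Lemma 5 (Large convergence factors are rare)** *For all $x,y,u\in\mathbb C^{m+1}$ and $\rho,K>0$,*

$$\int_{\mathbb C}\int_{\mathbb C}N(x+au,\,y+bu,\,u;\rho,K)\,da\,db\le\frac{\pi^2}{32}\,\frac{n\rho^2}{K^4}.$$

**Proof.** Let $p(h,t):=Q(x+hy+tu)$ and

$$\Gamma:=\{(h,t):p(h,t)=0,\ p_t(h,t)\ne0\}.$$

This is a complex curve with at most $n$ points over each $h$. It is locally a graph $t=t(h)$, with $t'=-p_h/p_t$.

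The integrand counts simple zeros of $p(h,a+bh)$. A counted zero has $c\neq0$, and hence $(h,a+bh)\in\Gamma$. Its factor is

$$c=\frac{p_t}{2(p_h+bp_t)}=\frac1{2(b-t')}.$$

The integrand is therefore the number of preimages of $(a,b)$ under the map

$$\Gamma\times\mathbb C\to\mathbb C^2,\qquad(h,t,b)\mapsto(t-bh,\,b),$$

in the set where $|h|\le\rho$ and $0<|b-t'|<1/(2K)$. In the coordinates $(h,b)$ the real Jacobian of this map is $|b-t'|^2$. By the change of variables formula with multiplicities, the integral is at most

$$n\pi\rho^2\int_{|s|<1/(2K)}|s|^2\,ds=\frac{\pi^2}{32}\,\frac{n\rho^2}{K^4}.\qquad\square$$

**Lemma 6 (From tail bounds to stability)** *Let $T$ be random and almost surely nondegenerate. Let $\Omega\subset U$ be open and $r>0$. Suppose*

$$\mathbb E\int_\Omega N_z(\rho,K)\,dz\le W\rho^2K^{-4}\qquad\text{for }0<\rho\le2r,\quad K\ge\frac1{600\,r}.\tag{12}$$

*Then $T$ is $r$-stable on $\Omega$ with probability at least $1-CWr^4$, where $C$ is an absolute constant.*

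**Proof.** For $j\ge0$ let $\rho_j:=e^{-j}r$ and $K_j:=(j+1)/(600r)$. Let $I_j$ be the integral in (5) with $\rho=\rho_j$ and $K=K_j$, taken over all of $\Omega$. Its integrand equals

$$K_j^3N_z(2\rho_j,K_j)+\int_{K_j}^\infty3s^2N_z(2\rho_j,s)\,ds.$$

Hence $\mathbb E I_j\le16W\rho_j^2/K_j$. By Markov's inequality, $I_j\le4\rho_j^2K_j^3$ holds for all $j$ outside an event of probability

$$\sum_{j\ge0}4WK_j^{-4}\le CWr^4.$$

Assume that these bounds hold, and consider the situation of Definition 2. The case $\rho=0$ is trivial. Otherwise choose $j$ with $\rho_{j+1}<\rho\le\rho_j$. Since $76K_j\rho_j<1$, Lemma 1 applies to $D(\theta,\rho_j)$. Using $76e^2<600$ and $j+1\le\log(er/\rho)$, we obtain

$$\operatorname{dist}(\theta,\Theta(z_1))\le76e^2K_j\rho^2\le(j+1)\rho^2/r\le\omega(\rho/r)\rho.\qquad\square$$

A standard complex Gaussian variable has density $\pi^{-1}e^{-|a|^2}$. In the next theorem the matrices are deterministic.

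**Theorem 7 (MSLP, arbitrary matrices)** *Let $A_0,\dots,A_m\in\mathbb C^{n\times n}$, $m\ge2$, have a nonsingular linear combination. Let $g=(g_2,\dots,g_m)$ be analytic in $U$, let $\varepsilon>0$, and let*

$$T(\lambda)=A_0+\lambda A_1+\sum_{j=2}^m\big(g_j(\lambda)+\varepsilon(a_j+b_j\lambda)\big)A_j,\tag{13}$$

*where the $a_j,b_j$ are independent standard complex Gaussians. Let $\Omega\subset U$ be open and $r>0$. Then, with probability at least*

$$1-C\,n\,\frac{r^4}{\varepsilon^4}\int_\Omega\|g''(z)\|_2^4\,dz,\tag{14}$$

*the problem is $r$-stable on $\Omega$, and the conclusions of Theorem 3 hold simultaneously for all $\lambda_0$ satisfying (8). The constant $C$ is absolute.*

**Proof.** We verify the assumptions of Lemma 6, beginning with nondegeneracy. The polynomial $\tilde Q(\theta,y):=Q(1,\theta,y)$, $y\in\mathbb C^{m-1}$, is nonzero and has no repeated factor. If it is constant, then $T$ is trivially nondegenerate, so assume it is not. We have

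$$q_z(\theta-z)=\tilde Q(\theta,y_0+\theta y_1),\qquad(y_0,y_1)=\ell(z)+\varepsilon(a,b),\tag{15}$$

where $\ell(z):=(g(z)-zg'(z),\,g'(z))$.

Let $F$ be the algebraic set of all $(y_0,y_1)$ for which $\tilde Q(\theta,y_0+\theta y_1)$ vanishes identically in $\theta$. Choose $\theta_1\ne\theta_2$ with $\tilde Q(\theta_i,\cdot)\not\equiv0$. The vectors $y_0+\theta_1y_1$ and $y_0+\theta_2y_1$ are independent coordinates, and on $F$ each satisfies a nontrivial polynomial equation. Hence $F$ has complex codimension at least two. The pairs $(a,b)$ for which some $q_z$ vanishes identically form the image of $U\times F$ under an analytic map. By dimension, this is a null set.

A generic line meets a reduced hypersurface transversally, in as many points as its degree. Hence the product of the leading coefficient and the discriminant of $\tilde Q(\theta,y_0+\theta y_1)$, taken with respect to $\theta$, is a nonzero polynomial in $(y_0,y_1)$. After the substitution (15) it is an analytic function of $z$, which is almost surely nonzero at a fixed point of $U$. Its zeros then have no accumulation point in $U$. Thus $T$ is almost surely nondegenerate.

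To prove (12), fix $z$ and let $u:=f''(z)=(0,0,g''(z))$. This vector is deterministic. If $u=0$, then $N_z(\rho,K)=0$. Otherwise, condition on the components of $a$ and $b$ orthogonal to $g''(z)$. Then

$$f(z)=x+\frac{\varepsilon(\alpha+\beta z)}{\|u\|_2}\,u,\qquad f'(z)=y+\frac{\varepsilon\beta}{\|u\|_2}\,u,$$

where $x,y$ are fixed and $\alpha,\beta$ are independent standard complex Gaussians. The joint density of the two coefficients of $u$ is at most $\|u\|_2^4/(\pi^2\varepsilon^4)$. Lemma 5 gives

$$\mathbb E N_z(\rho,K)\le\frac{n\|g''(z)\|_2^4}{32\,\varepsilon^4}\,\frac{\rho^2}{K^4}.$$

Integration over $\Omega$ yields (12). The result follows from Lemma 6 and Theorem 3. □

**Remark 8 (The perturbation)** *The model (13) uses two random numbers per nonlinear term and preserves the joint sparsity pattern of the matrices. For a quadratic problem it adds random multiples of the mass matrix to the damping and stiffness matrices. The conclusions concern the perturbed problem. Without a perturbation there is no uniform radius, even for $n=1$; see Example 1.*

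## 4 Convergence of MSLP for Gaussian matrices

A *Ginibre matrix* has independent standard complex Gaussian entries. For such coefficients no further perturbation is needed. Moreover, the spectrum is so dense that (8) holds throughout a compact set.

We use two known facts.

- For independent $n\times n$ Ginibre matrices $G_0,G_1$, the zeros of $\det(G_0+sG_1)$ form a determinantal projection process with intensity $n\pi^{-1}(1+|s|^2)^{-2}$ [14, Theorem 3].
- The number of points of such a process in a disc is distributed as a sum of independent Bernoulli variables [10, Theorem 7].

Consequently,

$$\mathbb P\big(\det(G_0+sG_1)\ne0\text{ for all }|s|\le t\big)\le\exp\Big(-\frac{nt^2}{1+t^2}\Big).\tag{16}$$

**Theorem 9 (MSLP, Gaussian matrices)** *Let $f(z)$ and $f'(z)$ be linearly independent for every $z\in U$. Let $\Omega$ be open with compact closure in $U$, and let $X\subset\Omega$ be compact. There are constants $C_0,C_1,r_0>0$, depending only on $f$, $X$ and $\Omega$, with the following property.*

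*Let the $A_j$ in (1) be independent Ginibre matrices of size $n\ge2$, and let*

$$t_n:=C_0\sqrt{(\log n)/n},\qquad20\,t_n\le r\le r_0.$$

*Then, with probability at least $1-C_1nr^4$, the problem is $r$-stable on $\Omega$, $\delta\le t_n$ on $X$, and the conclusions of Theorem 3 hold for every $\lambda_0\in X$.*

**Proof.** Constants in this proof may depend on $f$, $X$ and $\Omega$. By appending a zero function to $f$, we may assume $m\ge2$.

For each $z$ the linear map $(A_j)\mapsto(T(z),T'(z))$ is onto. The pairs $(z,(A_j))$ with $\det T(z)=\det T'(z)=0$ therefore form an analytic set of codimension two. Its projection to the space of matrices is a null set, so almost surely no $q_z$ vanishes identically. At a fixed $z$, the polynomial $\det(T(z)+hT'(z))$ almost surely has $n$ simple zeros. By analyticity this then holds outside a set with no accumulation point in $U$. Thus $T$ is almost surely nondegenerate.

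We next prove (12). Let $e_0,e_1,e_2$ be the first three unit vectors. For $|a|,|b|\le1$ put

$$x:=e_0+ae_2,\qquad y:=e_1+be_2,\qquad u:=e_2.$$

Fix $z\in\Omega$ and compare QR factorizations of $(x,y,u)$ and $(f(z),f'(z),f''(z))$. This gives a unitary matrix $Z$ with

$$Zf(z)=l_{00}x,\qquad Zf'(z)=l_{10}x+l_{11}y,\qquad Zf''(z)=l_{20}x+l_{21}y+l_{22}u.\tag{17}$$

By compactness and linear independence, all $|l_{ij}|$, as well as $1/|l_{00}|$ and $1/|l_{11}|$, are bounded uniformly in $z,a,b$.

The random linear maps $A(\cdot)$ and $A(Z\,\cdot)$ have the same law. Hence $N_z(\rho,K)$ has the same law as the count for the triple (17). Let $h$ be a sufficiently small simple zero for that triple, with factor $c$. Since $Q$ is homogeneous,

$$s=\frac{l_{11}h}{l_{00}+l_{10}h}\tag{18}$$

is a simple zero of $Q(x+sy)$. Let $\tilde c$ be its factor for the triple $(x,y,u)$. Euler's identity gives $Q'(x+sy)x=-s\,Q'(x+sy)y$, and so

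$$c=\frac{l_{21}-sl_{20}+2l_{22}\tilde c}{2(l_{11}-sl_{10})}.$$

Thus $|s|\le C|h|$ and $|c|\le C(1+|\tilde c|)$. For sufficiently small $\rho$ and large $K$ we obtain

$$\mathbb E N_z(\rho,K)\le\mathbb E N(e_0+ae_2,\,e_1+be_2,\,e_2;\,C\rho,\,K/(2C)).$$

Average over $|a|,|b|\le1$, and apply Lemma 5 to each realization of the matrices. This gives (12) with $W=O(n)$, provided $r_0$ is small. By Lemma 6, $T$ is $r$-stable on $\Omega$ outside an event of probability $O(nr^4)$.

It remains to bound $\delta$. For $a=b=0$, relation (18) identifies the small zeros of $q_z$, in law, with those of $\det(A_0+sA_1)$. By (16) there is a constant $\kappa>0$ with

$$\mathbb P(R(z)>t)\le e^{-\kappa nt^2}$$

for all $z\in X$ and all small $t$. Choose a $t_n/3$-net of $X$ with $O(n)$ points. If $C_0$ is large, then $R\le t_n/3$ at all net points, outside an event of probability $O(1/n)$. This is also $O(nr^4)$, because $r\ge20t_n$.

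Take $r_0$ so small that $D(z,2r_0)\subset\Omega$ for all $z\in X$. By (10), $\delta\le t_n/2$ at the net points. Hence $\delta\le t_n\le r/20$ on $X$, and Theorem 3 applies to every $\lambda_0\in X$. □

**Remark 10 (Which eigenvalue is found)** *Take $r=n^{-1/3}$ with $n$ large. The failure probability is then $O(n^{-1/3})$, and $\gamma\le2\omega(2t_n/r)\to0$ uniformly on $X$. By (10), $|\lambda_0-\lambda_*|=(1+o(1))\,\delta(\lambda_0)$ for all $\lambda_0\in X$. In this sense the basins of attraction approach the Voronoi cells of the eigenvalues.*

## 5 Global convergence of MSLP for matrix polynomials

Now let $T$ be a matrix polynomial of degree at most $d$, where $d\ge2$, and let $S(\zeta):=\zeta^dT(1/\zeta)$ be its reversal. Quantities belonging to $S$ carry the subscript $S$.

MSLP is not invariant under $\lambda\mapsto1/\lambda$. Far from the origin a correction can be comparable to $\lambda$, and the iteration may aim at different eigenvalues in different steps. We exclude cycles there by a Lyapunov function, which rests on an elementary inequality. Let

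$$\psi(\nu):=d+\frac{\nu(\nu-d)}{d-1},\qquad\mu:=\sqrt{d(d-1)},\qquad L:=(d-1)\mu.$$

**Lemma 11 (Lyapunov inequality)** *If $\nu\in\mathbb C$ and $|\nu|>\mu$, then*

$$\big(\max\{d,|\psi(\nu)|\}+L\big)\,|\nu|^2>(|\nu|+L)\,|\nu-1|^2.$$

**Proof.** Put $y:=|\nu|/\mu>1$, $y_+:=|\psi(\nu)|/\mu$ and $\tau:=(2\operatorname{Re}\nu-1)/(d-1)$. Then $|\nu-1|^2/|\nu|^2=1-\tau/(dy^2)$, and the claim becomes

$$\max\{d/\mu,\,y_+\}>y-\alpha\tau,\qquad\alpha:=\frac{y+d-1}{dy^2}\in[y^{-2},y^{-1}].$$

Expanding $|\nu^2-d\nu+\mu^2|^2$ gives

$$y_+^2=(1-\tau)^2+\frac d{d-1}(y^2-1)(y^2-\tau).\tag{19}$$

In particular, $y_+^2\ge E:=(1-\tau)^2+(y^2-1)(y^2-\tau)$ when $\tau\le y^2$.

If $\tau\le0$, the claim follows from

$$E-(y-\tau/y)^2=(y^2-1)\big(y^2-1-\tau+\tau^2/y^2\big)>0.$$

If $\tau>0$, it suffices to show that $\max\{d/\mu,y_+\}>y-\tau/y^2$. There are three cases.

- If $\tau\ge y^2(y-1)$, then $y-\tau/y^2\le1<d/\mu$.
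- If $\tau>y^2$, then (19) and $d/(d-1)\le2$ give $y_+^2\ge(y^2-1)^2+(\tau-y^2)^2$. Hence $y_+>y-1>y-\tau/y^2$.
- Otherwise $\tau\le y^2$ and $\tau=sy^2(y-1)$ with $0<s<1$. Then
$$\frac{E-(y-\tau/y^2)^2}{(y-1)^2}=(y+1)^2(1-s)^2+\big(2y+2-y^2(y-1)\big)s(1-s)+y^3(y-1)s^2.$$
With $p:=(y+1)(1-s)$ and $q:=y(y-1)s$, the right side is at least $p^2-pq+q^2>0$. □

The next theorem is deterministic.

**Theorem 12 (MSLP, polynomials with dense spectrum)** *For each $d\ge2$ there are constants $B_d\ge20$ and $C_d$ with the following property. Let $0<r\le1/4$. Suppose that $T$ and $S$ are both $r$-stable on $\{|z|<3\}$, and that*

$$\delta(z)\le r/B_d\quad\text{and}\quad\delta_S(z)\le r/B_d\qquad\text{for }|z|\le2.\tag{20}$$

*Then, for every $\lambda_0\in\mathbb C$, MSLP for $T$ is well defined and converges to an eigenvalue $\lambda_*$. Moreover, there is an index $k_0\le C_d\log(2+|\lambda_0|)$ such that*

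$$|\lambda_{k_0+k}-\lambda_*|\le2^{-2^k}\max\{1,|\lambda_*|\},\qquad k\ge0.\tag{21}$$

**Proof.** For $|\lambda_0|\le1$ the claim follows from Theorem 3, with $k_0=0$. Let $|\lambda_0|>1$. We follow the iteration in the variable $\zeta=1/\lambda$. If an iterate is an eigenvalue, the sequence is constant from then on, so we only need to consider steps from other points.

Put $t:=2r/B_d$. By (20) and (10), $R_S\le t$ on $D(0,2)$. We take $B_d$ large. The symbol $o(1)$ denotes a quantity that tends to zero as $B_d\to\infty$, uniformly in everything except $d$.

*The step in the variable $\zeta$.* Let $0<|\zeta|\le2$, with $S(\zeta)$ nonsingular. Then

$$\lambda T(\lambda)^{-1}T'(\lambda)=dI-\zeta S(\zeta)^{-1}S'(\zeta).$$

The eigenvalues of this matrix other than $d$ are exactly the numbers

$$\nu=d+\frac\zeta{\theta-\zeta},\qquad\theta\in\Theta_S(\zeta).\tag{22}$$

Let $M(\zeta)$ be its spectral radius, and let $V(\zeta):=|\zeta|/R_S(\zeta)$. Then $V$ is the largest value of $|\nu-d|$, so $|M-V|\le d$.

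The possible corrections are $-\lambda/\nu$, where $\nu$ is a nonzero eigenvalue. MSLP therefore chooses $\nu$ with $|\nu|=M(\zeta)$. We will see that $M>1$ in both regimes below, so the step is defined and gives

$$\zeta_+=\frac\nu{\nu-1}\,\zeta.$$

If $\nu\ne d$ and $\theta$ corresponds to $\nu$ in (22), then

$$\theta-\zeta=\frac\zeta{\nu-d},\qquad\theta-\zeta_+=\frac{d-1}{\nu-1}(\theta-\zeta),\qquad d+\frac{\zeta_+}{\theta-\zeta_+}=\psi(\nu).\tag{23}$$

A subscript $+$ will denote evaluation at $\zeta_+$.

*The regime $V\ge20d$.* Here $|\nu-d|$ and $|\nu-1|$ are at least $0.9V$. By (23),

$$|\theta-\zeta|\le2R_S,\qquad|\theta-\zeta_+|\le2dR_S/V.$$

Applying (7) to $S$, with $z_0=\zeta$, $z_1=\zeta_+$ and $\rho=2R_S$, gives

$$R_S(\zeta_+)\le\eta R_S(\zeta),\qquad\eta:=\frac{2d}V+2\omega\Big(\frac{2R_S}r\Big)\le\frac1{10}+o(1)\le\frac14.$$

Since $|\zeta_+|\ge|\zeta|/2$, we have $1/V_+\le2\eta/V$. Together with (6), this yields

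$$V_+\ge2V,\qquad\eta_+\le2\eta^2.$$

Suppose that an iterate $\zeta_{k_0}$ with $|\zeta_{k_0}|\le1$ is in this regime. The steps satisfy $|\zeta_+-\zeta|\le2R_S$, so their total length is at most $3t\le1$. By induction, all later iterates stay in $D(0,2)$ and in this regime, and $2\eta_{k_0+k}\le2^{-2^k}$. Furthermore,

$$\Big|\frac{\zeta_{i+1}}{\zeta_i}-1\Big|=\frac1{|\nu_i-1|}\le\frac{\eta_i}3,\qquad\eta_{i+1}\le\frac{\eta_i}2,\qquad i\ge k_0.$$

Hence $\zeta_i$ converges to some $\zeta_*\ne0$, and

$$|\zeta_*/\zeta_i-1|\le e^{2\eta_i/3}-1\le\eta_i.$$

This gives (21) with $\lambda_*=1/\zeta_*$. As in Theorem 3, the limit is an eigenvalue.

*The regime $V<20d$.* Here $|\zeta|<20dt$ and $M<21d$. We first show that

$$M(\zeta')\ge d-o(1)\qquad\text{whenever }0<|\zeta'|\le60dt\text{ and }\zeta'\notin\Lambda_S.\tag{24}$$

By (20), $S$ has an eigenvalue $\xi$ with $|\xi-r/20|\le t$. Then $|\xi-\zeta'|=(1/20+o(1))r\le r/16$. Apply (7) with $z_0=\theta=\xi$ and $z_1=\zeta'$. We obtain $\theta'\in\Theta_S(\zeta')$ with

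$$|\theta'-\zeta'|\ge\tfrac34|\xi-\zeta'|\ge r/40.$$

The corresponding eigenvalue (22) is $d+o(1)$, which proves (24).

Thus the chosen $\nu$ lies in the compact annulus

$$d-\tfrac14\le|\nu|\le21d,\tag{25}$$

and $0<|\zeta_+|\le3|\zeta|\le60dt\le1$. Unless $\zeta_+$ is an eigenvalue of $S$, we claim that

$$M_+\ge\max\{d,|\psi(\nu)|\}-o(1).\tag{26}$$

If $|\nu-d|\le\sqrt{t/r}$, then $\psi(\nu)=d+o(1)$, and (26) follows from (24). Otherwise (23) gives

$$|\theta-\zeta|\le20d\,r\sqrt{t/r}=o(1)\,r.$$

By (23) and (25), the ratio $|\theta-\zeta_+|/|\theta-\zeta|$ lies between two positive constants depending only on $d$. Hence (7) gives $\theta_+\in\Theta_S(\zeta_+)$ with

$$|\theta_+-\theta|=o(1)\,|\theta-\zeta_+|.$$

By (22) and (23), the corresponding eigenvalue at $\zeta_+$ is $\psi(\nu)+o(1)$. Together with (24), this proves (26).

Now define

$$\Phi(\zeta):=(M(\zeta)+L)\,|\zeta|^2.$$

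Since $\mu<d-1/2$, Lemma 11 applies on the annulus (25). By compactness, the ratio of its two sides has a minimum greater than one there. In view of (26), for large $B_d$ there is a constant $\kappa>1$, depending only on $d$, with

$$\Phi(\zeta_+)\ge\kappa\,\Phi(\zeta).$$

Initially $\Phi\ge L|\lambda_0|^{-2}$, while $\Phi\le21d+L$ in the present regime. After at most $C_d\log(2+|\lambda_0|)$ steps, the iteration therefore reaches an eigenvalue or a point with $|\zeta|\le1$ and $V\ge20d$. The latter case was treated above. □

**Theorem 13 (MSLP, global convergence)** *Fix $d\ge2$ and $\sigma_0,\dots,\sigma_d>0$. Let*

$$T(\lambda)=\sum_{j=0}^d\sigma_j\lambda^jA_j,$$

*where the $A_j$ are independent Ginibre matrices of size $n\ge2$. There is a constant $C$, depending only on $d$ and the $\sigma_j$, such that the following holds with probability at least*

$$1-C\,\frac{(\log n)^2}n.$$

*For every $\lambda_0\in\mathbb C$ and every way of breaking ties, MSLP is well defined and converges to an eigenvalue, and (21) holds with $k_0\le C_d\log(2+|\lambda_0|)$.*

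**Proof.** Both $T$ and $S$ satisfy the assumptions of Theorem 9 with $U=\mathbb C$. Indeed, the first two components already show that $f$ and $f'$ are linearly independent. Take $X=D(0,2)$ and $\Omega=\{|z|<3\}$. Let $t_n$ be the larger of the two resulting values, and put $r:=B_dt_n$.

For large $n$ this $r$ is admissible in Theorems 9 and 12. The assumptions of Theorem 12 then hold outside an event of probability $O(nr^4)=O((\log n)^2/n)$. The remaining finitely many $n$ are covered by enlarging $C$. □

**Remark 14 (MSLP vs. scalar Newton)** *For $n=1$ the event in Theorem 13 has probability zero, since the step is undefined at the zeros of $T'$. The same applies, for every $n$, to Newton's method for $\det T$. More generally, no continuous map of $\mathbb C$ with several attracting fixed points can converge to them from all points, because the basins are open and $\mathbb C$ is connected. The discontinuous choice of the smallest correction is thus essential. It also places MSLP outside the class of iterations in [15].*

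**Remark 15 (Other coefficient matrices)** *Let $A_0,\dots,A_d$ be arbitrary matrices with a nonsingular linear combination, and let $0<\varepsilon\le1$. Consider $T(\lambda)=\sum_j(\lambda^j+\varepsilon p_j(\lambda))A_j$, where the $p_j$ are polynomials of degree $d$ with independent standard complex Gaussian coefficients. Conditionally on their coefficients of degree at least two, this is an instance of (13), with zero matrices in the first two places. The same argument applies to $S$. By Theorem 7, both are $r$-stable on $\{|z|<3\}$ outside an event of probability $O(nr^4/\varepsilon^4)$, with a constant depending only on $d$. Outside this event, for $r\le1/4$, global convergence can fail only if the density condition (20) fails.*

## 6 Examples

**Example 1 (Sharpness)** *Let $0<\varepsilon\le1$ and $\eta:=\varepsilon n^{-1/2}$. Choose points $\alpha_1,\dots,\alpha_n\in D(0,\varepsilon)$ with mutual distances at least $\eta$, for instance from a square grid. Consider*

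$$T(\lambda)=\big(\lambda^2+\varepsilon(a+b\lambda)\big)I-\operatorname{diag}(\alpha_1,\dots,\alpha_n),$$

*with $\Omega=\{|z|<3\varepsilon\}$ and $0<r\le\min\{\varepsilon,\sqrt\eta\}$. Theorem 7 bounds the failure probability by a constant times $nr^4/\varepsilon^2$. We show that MSLP has a cycle satisfying (8) with probability of this order.*

*In the variable $x=\lambda+\varepsilon b/2$, the diagonal entries are $x^2-s_j^2$, where*

$$s_j^2=\alpha_j-\varepsilon a+\varepsilon^2b^2/4.$$

*Consider the event that $|b|\le1$ and $0<|s_j|\le r/40$ for some $j$. For given $b$, it requires $a$ to lie in one of $n$ disjoint punctured discs of radius $(r/40)^2/\varepsilon$, all contained in $D(0,2)$. Its probability is therefore at least an absolute constant times $nr^4/\varepsilon^2$.*

*On this event, start in $x_0=\mathrm is_j/\sqrt3$. Then $\delta(\lambda_0)\le2|s_j|/\sqrt3<r/20$ and $D(\lambda_0,2r)\subset\Omega$. All diagonal entries have derivative $2x_0$. The $j$th entry equals $-4s_j^2/3$, and every other entry has modulus at least $\eta-4|s_j|^2/3$, which is larger. MSLP thus takes the Newton step for the $j$th entry,*

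$$x_1=x_0+\frac{2s_j^2}{3x_0}=-x_0.$$

*The same argument gives $x_2=x_0$. Hence (14) is sharp up to its constant. For $\varepsilon=1$ and $r=n^{-1/4}$, the cycle occurs with probability bounded below independently of $n$.*

*The unperturbed problem $\lambda^2-s^2$ has the same cycle. It is arbitrarily close to the spectrum when $s$ is small.*

**Example 2 (Delay eigenvalue problem)** *Let $\tau>0$, let $A$ and $B$ be arbitrary $n\times n$ matrices, and consider*

$$T(\lambda)=-\lambda I+A+\big(e^{-\tau\lambda}+\varepsilon(a+b\lambda)\big)B.$$

*In stability analysis one is interested in a half-strip*

$$\Omega=\{z:\operatorname{Re}z>-\alpha,\ |\operatorname{Im}z|<\beta\}.$$

*The integral in (14) equals $\frac12\beta\tau^7e^{4\tau\alpha}$. Given $0<p<1$, let*

$$r=\varepsilon\,e^{-\tau\alpha}\Big(\frac{2p}{Cn\beta\tau^7}\Big)^{1/4}.$$

*With probability at least $1-p$, the following holds for every $\lambda_0$ with $D(\lambda_0,2r)\subset\Omega$. If the first correction has length at most $r/20$, then MSLP converges, and that length determines the distance to the spectrum up to a factor of two. The threshold depends on $A$ and $B$ only through their size $n$.*

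## 7 Conclusions

We have shown that the expression in (2) controls MSLP well before the limit is reached. Evaluated at the eigenvalues of the linear problems, it determines how they move with the expansion point. After a random affine perturbation of the scalar nonlinearities, large values of it are rare for any choice of matrices. This gives a convergence radius of the sharp order $n^{-1/4}$ and a two-sided error indicator. For complex Gaussian matrix polynomials of fixed degree, it leads to convergence from every starting point with probability tending to one.

Finally, we mention some limitations. The constants produced by the proofs are large, so the results establish orders of magnitude and do not give practical thresholds. The random variables are complex, and real or Hermitian ensembles are not covered. We have counted linear eigenvalue problems, each solved exactly, and have not treated rounding errors or inexact inner solves.
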